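\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why 99\% of the Blocks Can Stay Unsent:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In independent block coordinate descent, each of $n$ workers sends a random
fraction of its gradient to a server, which averages the messages and takes a
step. Mishchenko, Hanzely and Richt\'arik proved that if the workers share a
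minimizer, then a fraction $1/n$ suffices to retain the iteration complexity
of gradient descent. Their proof, like the later ones known to us, goes through
the variance of the averaged message. We show that this computation can be
omitted. It is enough to apply the Cauchy--Schwarz inequality in each
coordinate and count the workers who sent that coordinate. The whole proof
consists of four displayed lines, starts from the definitions, and uses no
lemma. It gives the theorem with its original assumptions and constants,
allows a stepsize at least twice as large, and extends unchanged to workers
whose choices are dependent.
\end{abstract}

\section{Introduction}

We consider the finite sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d} f(x)\eqdef\frac1n\sumin f_i(x),
\end{equation}
in which the smooth convex function $f_i$ is known only to worker $i$, and $f$
is strongly convex with minimizer $x^*$. To run gradient descent (GD), all
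workers must upload a full gradient in every round. Mishchenko, Hanzely and
Richt\'arik~\cite{MHR} proposed \emph{independent block coordinate descent}
(IBCD), in which each worker uploads only a fraction $\tau$ of the blocks of
its gradient, chosen independently of the other workers.

Their main theorem~\cite[Theorem~1]{MHR} gives a linear rate for IBCD when
$\nabla f_i(x^*)=0$ for all $i$. At $\tau=1/n$ the resulting complexity is
within a constant factor of that of GD. With a hundred workers, then, 99\% of
the blocks need not be sent. Our aim is a simpler proof of this theorem.

\subsection{From variance formulas to convergence rates}

The proof in~\cite{MHR} specializes a recursion for stochastic gradients
(Lemma~8 there), which rests on a moment computation and a gradient bound
(Lemmas~5 and~6). The shortest route we know in the later literature views
IBCD as distributed compressed gradient descent~\cite{KFJ} and applies the
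general theory of SGD~\cite{Gower,GHR}; see the analysis of DCGD+ by Safaryan,
Hanzely and Richt\'arik~\cite{SHR}.

Once everything that IBCD does not need is removed, both arguments turn on the
same identity. If $U_i$ denotes the blocks kept by worker $i$, then
\begin{equation}\label{eq:old}
\EE\Big\|\frac1n\sumin(\nabla f_i(x))_{U_i}\Big\|_2^2
=\tau^2\|\nabla f(x)\|_2^2
+\frac{\tau(1-\tau)}{n^2}\sumin\|\nabla f_i(x)\|_2^2 .
\end{equation}
To obtain it, one splits the second moment into a squared mean and a variance,
cancels the covariances between workers, and computes the variance of one
sparsified vector. The two terms on the right are then bounded separately, one
involving the global gradient and the other the local ones. Finally, the result
is inserted into the expansion of the squared distance to $x^*$, and strong
convexity is applied.

\subsection{From variance formulas to counting}

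We fix a coordinate and look at the set $S$ of workers who send it. The server
adds $|S|$ numbers, and the square of their sum is at most $|S|$ times the sum
of their squares. Worker $i$ is charged the factor $|S|$ only when it belongs
to $S$, and in that event each of the other workers joins it with probability
$\tau$. The average charge is therefore
\begin{equation}\label{eq:beta}
\beta\eqdef\EE\big[\,|S| \bigm| i\in S\,\big]=1+(n-1)\tau .
\end{equation}
\emph{This count replaces identity~\eqref{eq:old} and all three steps of its
derivation.} The term $\|\nabla f(x)\|_2^2$ never appears, so it does not have
to be bounded. What remains is one use of smoothness and one use of strong
convexity.

The count also explains the threshold $\tau=1/n$. A coordinate receives $n\tau$
contributions on average, and each may safely carry the weight $1/(\beta L)$,
where $L$ is the smoothness constant. Progress per round is thus proportional
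to $n\tau/\beta$. This ratio equals $1$ for GD and already exceeds $1/2$ at
$\tau=1/n$.

The tools are not new. The closest precedent is the analysis of minibatch SAGA
by Qian, Qu and Richt\'arik~\cite[Section~3]{QQR}, where the conditional mean
in~\eqref{eq:beta} is used and evaluated for a random minibatch $S$. A weighted
version appears in Gower et al.~\cite[Section~3.3]{Gower}, and related counts
underlie parallel coordinate descent~\cite{RT}. Sums of sparse messages are
bounded through the overlap of their supports in~\cite[Lemma~5.1]{KFJ}
and~\cite[Lemma~4]{RGB}. The convergence theorems there use worst-case
overlaps, which would lose the entire gain here, since all $n$ workers may pick
the same block. Treating the senders of each coordinate as a random set also
appears in~\cite{TAMUNA}. Our last two steps are the standard ones for
SGD~\cite{Gower}. What we add is the observation that the minibatch count,
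applied to one coordinate at a time, is all that the theorem of~\cite{MHR}
requires.

\subsection{Contributions}

\begin{itemize}
\item We prove~\cite[Theorem~1]{MHR} directly from the definitions, for every
stepsize up to $n/(\beta L)$. The statement is in Sec~\ref{sec:ibcd} and the
complete proof is in Sec~\ref{sec:proof}.
\item The same lines apply to dependent samplings, with the corresponding value
of $\beta$ (Sec~\ref{sec:beyond}). In particular, they prove the theorem on the
Bernoulli method IBGD~\cite[Theorem~4]{MHR}. Table~\ref{tbl} lists examples.
\item We give an instance on which the resulting bound holds with equality.
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|l|c|c|}
\hline
\textbf{Method} & \textbf{What the workers send} & $\beta$ &
\textbf{Contraction factor}\\
\hline\hline
GD & everything ($\tau=1$) & $n$ & $1-\frac{\mu}{L}$\\ \hline
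BCD & the same random blocks & $n$ & $1-\tau\frac{\mu}{L}$\\ \hline
IBCD & independent random blocks & $1+(n-1)\tau$ &
$1-\frac{n\tau}{1+(n-1)\tau}\frac{\mu}{L}$\\ \hline
IBGD & all or nothing, independently & $1+(n-1)\tau$ &
$1-\frac{n\tau}{1+(n-1)\tau}\frac{\mu}{L}$\\ \hline
Partition & disjoint random blocks ($\tau=1/n$) & $1$ & $1-\frac{\mu}{L}$\\
\hline
\end{tabular}
\caption{Guarantees given by the counting argument at the stepsize
$\gamma=n/(\beta L)$.}
\label{tbl}
\end{table}

\section{Practical Implications and Limitations}

\subsection{Main limitation}

The contribution is a proof, and the order of the complexity is unchanged. The
route through~\eqref{eq:old} is itself short, and it also yields our larger
stepsize if one specializes it to $\nabla f_i(x^*)=0$ from the start. Moreover,
\eqref{eq:old} can exploit a smoothness constant of $f$ that is smaller than
those of the $f_i$, which the count cannot. This makes no difference for the
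theorem at hand, where there is a single constant $L$. We do not revisit the
variance reduced, stochastic, accelerated or asynchronous methods
of~\cite{MHR}.

\subsection{Practical implications}

\textbf{Choosing a stepsize.} For any scheme in which every worker sends every
block with the same probability, a safe stepsize can be read off from one
number: how many workers send a block on average, given that a particular
worker does.

\textbf{Coordinating the workers.} The value in~\eqref{eq:beta} needs only
pairwise independence. Coordination that makes collisions rarer lowers $\beta$
and improves the guarantee.

\section{Independent Block Coordinate Descent}\label{sec:ibcd}

\subsection{Technical assumptions}

We work under exactly the hypotheses of~\cite[Theorem~1]{MHR}.

\begin{definition}
Let $L,\mu>0$. A differentiable $F:\RR^d\to\RR$ is called $L$ smooth if
\begin{equation}\label{eq:smooth}
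F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac L2\|y-x\|_2^2
\qquad\text{for all }x,y,
\end{equation}
and $\mu$ strongly convex if
\begin{equation}\label{eq:sc}
F(y)\ge F(x)+\ip{\nabla F(x)}{y-x}+\tfrac\mu2\|y-x\|_2^2
\qquad\text{for all }x,y.
\end{equation}
\end{definition}

\begin{assumption}\label{as:smooth}
The functions $f_1,\dots,f_n$ are convex and $L$ smooth, and their average $f$
is $\mu$ strongly convex.
\end{assumption}

\begin{assumption}\label{as:zero}
The gradients $\nabla f_1(x^*),\dots,\nabla f_n(x^*)$ all vanish.
\end{assumption}

\subsection{Block structure of $\RR^d$}

The $d$ coordinates are divided into $m$ blocks, whose sizes may differ. If $U$
is a set of blocks, $v_U$ is obtained from $v\in\RR^d$ by zeroing the
coordinates outside these blocks. The $k$th coordinate of $v$ is written $v_k$.

\subsection{IBCD}

Algorithm~\ref{alg} is the method of~\cite{MHR}, with the local steps and their
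averaging merged into one update. All draws are independent of earlier rounds.

\begin{algorithm}[h]
\caption{IBCD~\cite{MHR}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\RR^d$, stepsize $\gamma>0$, fraction
$\tau\in(0,1]$ with $\tau m$ an integer
\FOR{$t=0,1,\dots$}
\STATE Each worker $i$ independently draws a uniformly random set $U_i^t$ of
$\tau m$ blocks
\STATE $x^{t+1}=x^t-\frac\gamma n\sumin(\nabla f_i(x^t))_{U_i^t}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of IBCD}

The second assertion below is~\cite[Theorem~1]{MHR}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:zero} hold, and put
$\beta=1+(n-1)\tau$. For every $0<\gamma\le\frac{n}{\beta L}$, the iterates of
Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\EE\|x^t-x^*\|_2^2\le(1-\gamma\tau\mu)^t\,\|x^0-x^*\|_2^2 .
\end{equation}
In particular, the stepsize $\gamma=\frac{n}{\tau n+2(1-\tau)}\frac1{2L}$ gives
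\[
\EE\|x^t-x^*\|_2^2\le
\Big(1-\frac{\mu}{2L}\,\frac{\tau n}{\tau n+2(1-\tau)}\Big)^t
\|x^0-x^*\|_2^2 .
\]
\end{theorem}

The comparison with GD follows at once.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, let $\tau\ge1/n$,
$\gamma=\frac n{\beta L}$ and $0<\epsilon<1$. Then
$\EE\|x^t-x^*\|_2^2\le\epsilon\|x^0-x^*\|_2^2$ for all
$t\ge\frac{2L}{\mu}\log\frac1\epsilon$.
\end{corollary}

\section{Beyond Independent Sampling}\label{sec:beyond}

Now let the tuple $(U_1,\dots,U_n)$ in Algorithm~\ref{alg} have any joint
distribution, with a fresh copy drawn in each round. Let $S_k$ be the set of
workers whose chosen blocks contain coordinate $k$.

\begin{assumption}\label{as:count}
There are $\tau>0$ and $\beta$ such that, for every worker $i$ and coordinate
$k$,
\[
\PP(i\in S_k)=\tau
\qquad\text{and}\qquad
\EE\big[\,|S_k|\bigm| i\in S_k\,\big]\le\beta .
\]
\end{assumption}

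\begin{theorem}\label{th:general}
Under Assumptions~\ref{as:smooth}, \ref{as:zero} and~\ref{as:count}, the
bound~\eqref{eq:rate} holds for every $0<\gamma\le\frac n{\beta L}$.
\end{theorem}

The entries of Table~\ref{tbl} can now be read off. If all workers use the same
blocks, a nonempty $S_k$ has $n$ elements. In IBGD each worker independently
sends its whole gradient with probability $\tau$, so~\eqref{eq:beta} applies.
If each block is assigned to one uniformly random worker, as with the
permutation sparsifiers of~\cite{STR}, then $|S_k|=1$.

Our last statement shows that the constant in~\eqref{eq:rate} is attained, in
every row of the table.

\begin{proposition}\label{pr:tight}
Suppose that Assumption~\ref{as:count} holds with equality, and let
$f_i(x)=\frac L2\|x\|_2^2$ for all $i$, so that $\mu=L$. Then~\eqref{eq:rate}
is an equality at $\gamma=\frac n{\beta L}$, and no constant stepsize gives a
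smaller expected squared error on this problem.
\end{proposition}

\appendix

\section{Proofs for Section~\ref{sec:ibcd}}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
Consider one step from a fixed point $x\in\RR^d$ to the random point $x^+$.
Write $e=x-x^*$, $g_i=\nabla f_i(x)$ and $s=\gamma/n$, and let $S_k$ be the set
of workers who send coordinate $k$. Then
$x_k^+-x_k^*=e_k-s\sum_{i\in S_k}g_{ik}$. Squaring and applying
Cauchy--Schwarz to the sum over $S_k$ gives
\begin{equation}\label{eq:cs}
(x_k^+-x_k^*)^2\le e_k^2
+s\sum_{i\in S_k}\big(s\,|S_k|\,g_{ik}^2-2g_{ik}e_k\big).
\end{equation}
The term of worker $i$ is present with probability $\tau$. Given that it is
present, each of the other $n-1$ workers lies in $S_k$ with probability $\tau$,
so $s|S_k|$ has conditional mean $s\beta\le1/L$. Taking expectations
in~\eqref{eq:cs} and summing over $k$, we get
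\begin{equation}\label{eq:count}
\EE\|x^+-x^*\|_2^2\le\|e\|_2^2
+\frac{\gamma\tau}{n}\sumin\Big(\frac1L\|g_i\|_2^2-2\ip{g_i}{e}\Big).
\end{equation}
Since $f_i$ is convex and $\nabla f_i(x^*)=0$, the point $x^*$ minimizes $f_i$.
Hence
\begin{equation}\label{eq:descent}
f_i(x^*)\le f_i\big(x-\tfrac1Lg_i\big)
\overset{\eqref{eq:smooth}}{\le}f_i(x)-\frac1{2L}\|g_i\|_2^2 .
\end{equation}
Using~\eqref{eq:descent} to bound $\frac1L\|g_i\|_2^2$ in~\eqref{eq:count}
yields
\begin{equation}\label{eq:step}
\EE\|x^+-x^*\|_2^2
\le\|e\|_2^2+2\gamma\tau\big(f(x)-f(x^*)-\ip{\nabla f(x)}{e}\big)
\overset{\eqref{eq:sc}}{\le}(1-\gamma\tau\mu)\|e\|_2^2 .
\end{equation}
This holds for every $x$, so the factor $1-\gamma\tau\mu$ is nonnegative,
and~\eqref{eq:rate} follows by conditioning on each iterate in turn. The
stepsize in the second assertion is at most $\frac n{2\beta L}$, because
$\beta=\tau n+(1-\tau)$. Substituting it into~\eqref{eq:rate} proves that
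assertion.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
If $n\tau\ge1$, then $\beta\le1+n\tau\le2n\tau$. Thus
$\gamma\tau\mu\ge\frac\mu{2L}$, and the factor in~\eqref{eq:rate} is at most
$\exp(-\frac{\mu t}{2L})$.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}

\subsection{Proof of Theorem~\ref{th:general}}

\begin{proof}
In Sec~\ref{sec:proof}, the distribution of the blocks is used only to pass
from~\eqref{eq:cs} to~\eqref{eq:count}. That passage needs
$\PP(i\in S_k)=\tau$ and $\EE[\,s|S_k|\mid i\in S_k\,]\le1/L$. Both follow from
Assumption~\ref{as:count} and the bound on $\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:tight}}

\begin{proof}
Here $x^*=0$ and $g_i=Lx$ for all $i$, so~\eqref{eq:cs} is an equality. Taking
its expectation and summing over $k$ gives, for any $\gamma$,
\[
\EE\|x^+\|_2^2
=\Big(1-2\gamma\tau L+\frac{\gamma^2\tau\beta L^2}{n}\Big)\|x\|_2^2 .
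\]
The factor is smallest at $\gamma=\frac n{\beta L}$, where it equals
$1-\gamma\tau L=1-\gamma\tau\mu$. Iterating proves both claims.
\end{proof}

\end{document}
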